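\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=1.3in]{geometry}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\sym}{\operatorname{sym}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\allowdisplaybreaks[4]

\title[Identifying Subspace-Sparse Polynomials from the Loss Curve]{Identifying Subspace-Sparse Polynomials from the Mean-Field Loss Curve}
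\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how much of a subspace-sparse polynomial can be read off the loss curve of a two-layer network trained on it, in the mean-field regime with high-dimensional Gaussian input. We prove that two polynomials, of any degrees and in any numbers of variables, have the same loss curve if and only if they have the same norm and agree up to rotation and sign once their largest reflective subspaces are averaged out. No genericity is assumed of the targets. The main hypothesis is that the Hermite coefficients of the activation function are algebraically independent. We verify it for the logistic function with any nonzero shift and all but countably many slopes.
\end{abstract}

\maketitle

\section{Introduction}

The quantity most often recorded when a neural network is trained is its loss as a function of time. Plateaus and drops in this curve are commonly read as evidence about the structure of the task. It is not clear how far such readings can go, since the curve is a single function of one variable and the target is a function of many.

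The question can be made precise for wide two-layer networks, where stochastic gradient descent (SGD) is described by a deterministic mean-field flow \cite{CB18,MMN18,MMM19}. For sparse targets on the hypercube, \cite{ABM22} showed that the merged-staircase property is necessary and nearly sufficient for this flow to learn in dimension-free time. Chen and Ge \cite{CG24} considered subspace-sparse polynomials $f^*(x)=h(x_V)$, where $x\sim\calN(0,I_d)$ and $x_V$ is the projection onto a subspace of dimension $p\ll d$. They introduced reflective subspaces $S\subset V$ and proved that, in bounded time and as $d\to\infty$, the flow does not learn the dependence of $h$ on $S$. Related basis-free conditions appear in \cite{ABM23,DKLPS24}.

In this work we study the inverse problem, in the spirit of Kac's question about drums \cite{Kac66}: \emph{which subspace-sparse polynomials have the same loss curve?} Some ambiguity is unavoidable. The curve is unchanged when the target is rotated or negated. The mechanism of \cite{CG24} also hides everything along a reflective subspace except its contribution to the norm. We show that there is no other ambiguity.

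\medskip
\paragraph{\textbf{Our contribution and related works}}
The main result, Theorem~\ref{thm:main}, classifies all pairs of polynomial targets whose limiting loss curves agree on some time interval. It concerns one run of the usual interacting flow, from the usual Gaussian initialization, and both layers may be trained together. If the target has no nonzero reflective subspace, then any piece of its loss curve determines the dimension $p$, the degree, and the whole polynomial up to rotation and sign. Finitely many values of the loss suffice when $p$ and the degree are bounded, and the identification is H\"older stable in finite dimension $d$ (Corollaries~\ref{cor:finite} and~\ref{cor:stable}).

The theorem assumes that the Hermite coefficients of the activation are algebraically independent. Our second result, Theorem~\ref{thm:sigmoid}, proves this for $\sigma(\zeta)=1/(1+e^{-\lambda\zeta-\theta})$, for every shift $\theta\neq0$ and all but countably many slopes $\lambda$. The classification is false for $\theta=0$.

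The closest work that we know is that of Yang \cite{Yang26}, who studies whether the scalar loss of a quadratic network identifies its initial matrix. There the flow is a Riccati equation. Other identifiability results use much more data, such as the loss on the whole parameter space \cite{San18} or the input-output map of the network \cite{Fef94}. We are not aware of an earlier result that identifies a multi-index target from its loss curve.

Several of our tools are borrowed. The dimension-free dynamics comes from \cite{ABM22,ASKL23}. Treating the coefficients of the activation as indeterminates follows the polynomial identity testing of \cite{ABM22}, and is akin to the use of universal inputs in control theory \cite{Sus79}. Our tree expansions are Butcher series \cite{HLW06}, and we use the independence criterion for iterated integrals of \cite{DDMS11}. The Stokes phenomenon has been used to prove transcendence in other settings, for example in \cite{RSS07}.

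\medskip
\paragraph{\textbf{Technical challenges}}
As $d\to\infty$, all neurons start from the same point of $V$. We therefore cannot move the initial point into general position, and since the theorem covers every target, we cannot perturb the target either. Moreover, the loss mixes a continuum of interacting neurons, and each of its Taylor coefficients is one number that combines many rotation invariants of $h$. We obtain the missing freedom from the activation: two targets with the same curve for one admissible activation must have the same curve for an infinite-dimensional family of formal activations.

\medskip
\paragraph{\textbf{Organization}}
Section~\ref{sec:prelim} sets up the dynamics. Section~\ref{sec:ident} states the classification and outlines its proof, Section~\ref{sec:activation} treats the logistic activation, and Section~\ref{sec:conclude} discusses limitations. Complete proofs are in the appendices.

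\section{Preliminaries on Dimension-Free Dynamics}\label{sec:prelim}

Throughout, $z\sim\calN(0,I_V)$ and $Z\sim\calN(0,1)$ are independent. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\calN(0,I_V))$, and $\bP_{V,n}$ for the polynomials on $V$ of degree at most $n$. The activation $\sigma$ is always $C^2$, with $\sigma,\sigma',\sigma''$ bounded. Its Hermite coefficients are
\[
\gamma_k=\bE[\sigma(Z)\He_k(Z)],\qquad k\geq0,
\]
where $\He_k$ is the monic Hermite polynomial of degree $k$.

\medskip
\paragraph{\textbf{Mean-field dynamics and its limit}}
Let $f_{\rm NN}(x;\rho)=\int a\sigma(w^\top x)\rho(da,dw)$ and $\Phi(a,w;\rho)=a\,\bE_x[(f_{\rm NN}(x;\rho)-h(x_V))\sigma(w^\top x)]$. We consider
\begin{equation}\label{eq:MF}
\partial_t\rho_t=\nabla\cdot\big(\rho_t\operatorname{diag}(\xi,I_d)\nabla\Phi(\,\cdot\,;\rho_t)\big),\qquad
\rho_0=\mathcal U([-1,1])\times\calN(0,\tfrac1dI_d),
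\end{equation}
where the ratio $\xi\geq0$ of the two learning rates is fixed. The loss is $\calE^d_h(t)=\frac12\bE_x|h(x_V)-f_{\rm NN}(x;\rho_t)|^2$.

In the limit $d\to\infty$, a neuron is described by its outer weight $a$, its projection $u\in V$, and the length $s$ of its remaining component. We label it by its initial outer weight $\alpha\sim\mathcal U([-1,1])$. With $\sigma_{u,s}(z)=\bE_Z\sigma(u^\top z+sZ)$ and $f_t=\bE_\alpha[a\sigma_{u,s}]$, the limiting flow is
\begin{equation}\label{eq:DF}
\dot a=\xi\langle h-f_t,\sigma_{u,s}\rangle,\qquad
(\dot u,\dot s)=a\langle h-f_t,\nabla_{u,s}\sigma_{u,s}\rangle,\qquad (a,u,s)|_{t=0}=(\alpha,0,1).
\end{equation}
We call $\calE_h(t)=\frac12\|h-f_t\|^2$ the \emph{loss curve} of $h$.

\medskip
\paragraph{\textbf{Formal activations}}
Let $A_k=\bE[\nabla^kh(z)]$ and $H_k(v)=\frac1{k!}A_k(v,\dots,v)$, so that $H(v):=\bE h(z+v)=\sum_kH_k(v)$. Two quantities will appear often:
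\[
b=A_0=\bE h,\qquad\beta=|A_1|^2 .
\]
We replace $s$ by the radial variable $r=\frac12(|u|^2+s^2-1)$. A tilde marks a quantity evaluated at an independent label $\tilde\alpha$. For any real sequence $\Gamma=(\Gamma_k)_{k\geq0}$, put
\begin{gather*}
g_k(r)=\sum_{j\geq0}\Gamma_{k+2j}\frac{r^j}{j!},\qquad
R_k(v)=H_k(v)-\frac1{k!}\bE_{\tilde\alpha}\big[\tilde a\,g_k(\tilde r)(\tilde u^\top v)^k\big],\\
Q=\sum_{k\geq0}g_k(r)R_k(u),\qquad P=\sum_{k\geq0}g_{k+2}(r)R_k(u),\qquad W=\sum_{k\geq1}g_k(r)\nabla R_k(u),
\end{gather*}
and consider
\begin{gather}
\dot a=\xi Q,\quad\dot u=a(W+Pu),\quad\dot r=a\big(u^\top W+(1+2r)P\big),\quad(a,u,r)|_{t=0}=(\alpha,0,0),\label{eq:formal}\\
\calD^\Gamma_h(t)=\bE_\alpha\Big[\xi Q^2+a^2\big(|W|^2+2Pu^\top W+(1+2r)P^2\big)\Big].\label{eq:diss}
\end{gather}
Since $u,r=O(t)$, these equations recursively determine unique formal power series in $t$. Their coefficients are polynomials over $\bQ$ in $\alpha$, $\xi$, the $\Gamma_k$, and the coefficients of $h$ in an orthonormal basis. We write $r^\Gamma_h(\alpha,t)$ for the last component of the solution. For later use, the derivative of the integrand of \eqref{eq:diss} with respect to $P$ is $2a\dot r$.

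\begin{proposition}\label{prop:DF}
The flow \eqref{eq:DF} has a unique global solution, and the following hold.
\begin{itemize}
\item[(i)] $\sup_{t\leq t_0}|\calE^d_h(t)-\calE_h(t)|\leq Cd^{-1/2}$, where $C$ depends only on $p,\sigma,\xi,t_0$ and an upper bound for $\|h\|$.
\item[(ii)] The map $(h,t)\mapsto\calE_h(t)$ is real analytic on $\bP_{V,n}\times[0,\infty)$.
\item[(iii)] The Taylor series of $-\frac{d}{dt}\calE_h$ at $t=0$ is $\calD_h^\gamma$.
\end{itemize}
\end{proposition}

Limits such as (i) are known \cite{ABM22,ASKL23}. Appendix~\ref{app:prelim} gives a short proof in our setting.

\section{Identifiability from the Loss Curve}\label{sec:ident}

\subsection{Staircase Part and Classification}

We use the version of the reflective property that does not involve the activation \cite[(3.2)]{CG24}. A subspace $S\subset V$ is \emph{reflective} for $h$ if
\[
\bE_{z_S}[h(z)z_S]=0\qquad\text{for all }z_{S^\perp}.
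\]
There is a largest reflective subspace (Lemma~\ref{lem:trees}), and we denote its orthogonal complement in $V$ by $U=U(h)$. It is the space reached by repeatedly adding the directions in which $h$ is conditionally linear, as in \cite{DKLPS24}.

\begin{definition}\label{def:equiv}
The \emph{staircase part} of $h$ is the polynomial $h_U=\bE[h\mid z_U]$ on $U$. For polynomials $h$ on $V$ and $h'$ on $V'$, we write $h\sim h'$ if $\|h\|=\|h'\|$ and there is a linear isometry $O$ from $U=U(h)$ onto $U'=U(h')$ such that $h'_{U'}\circ O=h_U$ or $h'_{U'}\circ O=-h_U$.
\end{definition}

\begin{assumption}\label{asp:indep}
The numbers $\gamma_0,\gamma_1,\gamma_2,\dots$ are algebraically independent over $\bQ$.
\end{assumption}

This assumption does not refer to the target or the learning rates. It is verified in Section~\ref{sec:activation}.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{asp:indep} holds. For any real polynomials $h$ and $h'$, on spaces of any dimensions, the following are equivalent:
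\begin{itemize}
\item[(i)] $\calE_h=\calE_{h'}$ on some interval of positive length;
\item[(ii)] $\calE_h=\calE_{h'}$ on $[0,\infty)$;
\item[(iii)] $h\sim h'$.
\end{itemize}
\end{theorem}

For example, $h=z_1+z_1z_2+z_1z_2z_3$ has $U=\bR^3$. If $h'$ has the same curve, then $\|h'_{U'}\|=\|h\|=\|h'\|$, so $h'$ equals its staircase part and is a rotated copy of $\pm h$. On the other hand, $z_1+z_1z_2z_3$ and $z_1+z_2z_3$ have equal norms and the same staircase part $z_1$, so their curves coincide.

\begin{corollary}\label{cor:finite}
Suppose that Assumption~\ref{asp:indep} holds. Let $t_0>0$ and $m=2\binom{n+p}{p}+1$. For almost every $(t_1,\dots,t_m)\in(0,t_0)^m$, all $h,h'\in\bP_{V,n}$ with $\calE_h(t_i)=\calE_{h'}(t_i)$ for $1\leq i\leq m$ satisfy $h\sim h'$.
\end{corollary}

\begin{corollary}\label{cor:stable}
Suppose that Assumption~\ref{asp:indep} holds. Let $t_0>0$, and let $\mathcal K\subset\bP_{V,n}$ be a compact set of polynomials with $U(h)=V$. There are $C,c>0$, independent of $d$, such that for all $h,h'\in\mathcal K$,
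\[
\min_{O\in O(V),\,\pm}\|h'\circ O\pm h\|\leq C\Big(\sup_{t\leq t_0}|\calE^d_h(t)-\calE^d_{h'}(t)|+d^{-1/2}\Big)^{c}.
\]
\end{corollary}

\subsection{Proof Sketch for Theorem~\ref{thm:main}}

We first describe the invariants to be recovered. A rooted tree is written $T=[T_1,\dots,T_{k-1}]$, where $k\geq1$ and the $T_i$ are the unordered subtrees at the children of the root. For $k=1$ this is the single vertex $\bullet$. Define vectors in $V$ by
\[
v_T=A_k(v_{T_1},\dots,v_{T_{k-1}},\cdot\,),\qquad v_\bullet=A_1.
\]
For an unrooted tree $\calT$ with at least one edge, let $c_h(\calT)$ be the number obtained by placing $A_k$ at each vertex of degree $k$ and contracting along all edges.

\begin{lemma}\label{lem:trees}
The orthogonal complement of $\operatorname{span}\{v_T\}$ is the largest reflective subspace, so $U(h)=\operatorname{span}\{v_T\}$. If $b=b'$ and $c_h=c_{h'}$, then $h'_{U'}\circ O=h_U$ for a linear isometry $O$ from $U$ onto $U'$.
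\end{lemma}

Here and below, primes refer to the second target. The passage from the loss curve to $c_h$ has three steps, all under Assumption~\ref{asp:indep}. Let
\[
\calA_M=\{\Gamma:\ \Gamma_k=\gamma_k\text{ for all }k<M\}.
\]
An identity between our formal series that holds on $\calA_M$ is the same as an identity in $\bR[\Gamma_M,\Gamma_{M+1},\dots][[t]]$.

Two polynomials have finitely many coefficients, and so they can be algebraically tied to only finitely many of the $\gamma_k$. The remaining $\gamma_k$ may be varied freely. When the target is centered, a continuation argument in the index $k$ frees all of them except the first three.

\begin{proposition}\label{prop:free}
Suppose that $\calE_h=\calE_{h'}$ near $t=0$. Then $b^2=b'^2$ and $\beta=\beta'$, and there is $M\geq3$ such that $\calD^\Gamma_h=\calD^\Gamma_{h'}$ on $\calA_M$. If $b=0$ and $\beta>0$, one can take $M=3$.
\end{proposition}

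Next we perturb the functions $g_k$ by a steep exponential in $r$. The response of the loss is dominated by the neurons whose norm has moved farthest, which have labels $\alpha=\pm1$. This extracts one neuron from the population.

\begin{proposition}\label{prop:edge}
Suppose that $b^2=b'^2$, $\beta=\beta'>0$, and $\calD^\Gamma_h=\calD^\Gamma_{h'}$ on $\calA_M$ for some $M\geq3$. After changing the signs of $h$ and $h'$ if necessary, $r^\Gamma_h(1,t)=r^\Gamma_{h'}(1,t)$ on $\calA_M$.
\end{proposition}

Finally we rescale time and the free coefficients together. In the limit the neurons no longer interact, and the tree invariants enter with coefficients that we prove to be linearly independent.

\begin{proposition}\label{prop:read}
Suppose that $b=b'$, $\beta=\beta'>0$, and $r^\Gamma_h(1,t)=r^\Gamma_{h'}(1,t)$ on $\calA_M$, where $M\geq3$, and $M=3$ if $b=0$. Then $c_h=c_{h'}$.
\end{proposition}

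These statements are proved and assembled in Appendix~\ref{app:ident}.

\section{Verification for the Logistic Activation}\label{sec:activation}

\subsection{Independence of the Hermite Coefficients}

\begin{theorem}\label{thm:sigmoid}
Let $\theta\neq0$ be real and $\sigma_0(\zeta)=1/(1+e^{-\zeta-\theta})$. The functions
\[
m_k(\nu)=\bE\,\sigma_0^{(k)}(\sqrt\nu Z),\qquad\nu>0,\quad k\geq0,
\]
are algebraically independent over $\bC(\nu)$. Consequently, $\sigma(\zeta)=\sigma_0(\lambda\zeta)$ satisfies Assumption~\ref{asp:indep} for all but countably many $\lambda>0$.
\end{theorem}

The same conclusion follows for $\tanh(\lambda\zeta+\theta)$ by an affine change.

\begin{remark}
The shift cannot be dropped. If $\theta=0$, every feature $\sigma_{u,s}$ is a constant plus an odd function, so the flow depends only on the mean and the odd part of $h$. Then $z_1+\He_2(z_1)$ and $z_1+\sqrt2z_1z_2$ have the same loss curve for every $\lambda$, although their spaces $U$ have dimensions $1$ and $2$.
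\end{remark}

\subsection{Proof Sketch for Theorem~\ref{thm:sigmoid}}

Rotating the line of integration in the definition of $m_k$ gives other functions with the same asymptotic series at $\nu=0$. By Watson's theorem, they all inherit any polynomial relation among the $m_k$. When $\theta\neq0$, the rotating line crosses the poles of $\sigma_0$ one at a time, and each crossing imposes a linear condition on the gradient of the relation. The infinitely many poles force this gradient to vanish. The details are in Appendix~\ref{app:activation}.

\section{Conclusion and Discussions}\label{sec:conclude}

Under Assumption~\ref{asp:indep}, the high-dimensional mean-field loss curve contains exactly two pieces of information about a polynomial target: its norm, and its staircase part up to rotation and sign. Thus the reflective subspaces of \cite{CG24}, introduced as an obstruction to learning, also describe what the loss curve fails to reveal.

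The result has limitations. The constants in Corollary~\ref{cor:stable} are not explicit, and we give no efficient reconstruction algorithm. The exceptional set of slopes is countable, but we cannot decide whether a prescribed slope such as $\lambda=1$ belongs to it. Our proof also uses the uniform law of the outer weights, and it uses the polynomial form of the targets in an essential way. We do not know whether one curve determines the staircase part of a general square-integrable target.

\begin{thebibliography}{99}

\bibitem{ABM22} E. Abbe, E. Boix-Adser\`a, and T. Misiakiewicz, \emph{The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks}, COLT, 2022.

\bibitem{ABM23} E. Abbe, E. Boix-Adser\`a, and T. Misiakiewicz, \emph{SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics}, COLT, 2023.

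\bibitem{ASKL23} L. Arnaboldi, L. Stephan, F. Krzakala, and B. Loureiro, \emph{From high-dimensional \& mean-field dynamics to dimensionless ODEs: a unifying approach to SGD in two-layers networks}, arXiv:2302.05882.

\bibitem{Bal00} W. Balser, \emph{Formal Power Series and Linear Systems of Meromorphic Ordinary Differential Equations}, Springer, 2000.

\bibitem{BCR98} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{CG24} Z. Chen and R. Ge, \emph{Mean-field analysis for learning subspace-sparse polynomials with Gaussian input}, arXiv preprint, 2024.

\bibitem{CB18} L. Chizat and F. Bach, \emph{On the global convergence of gradient descent for over-parameterized models using optimal transport}, NeurIPS, 2018.

\bibitem{DKLPS24} Y. Dandi, F. Krzakala, B. Loureiro, L. Pesce, and L. Stephan, \emph{How two-layer neural networks learn, one (giant) step at a time}, J. Mach. Learn. Res. \textbf{25} (2024).

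\bibitem{DDMS11} M. Deneufch\^atel, G. H. E. Duchamp, Hoang Ngoc Minh, and A. I. Solomon, \emph{Independence of hyperlogarithms over function fields via algebraic combinatorics}, arXiv:1101.4497.

\bibitem{Fef94} C. Fefferman, \emph{Reconstructing a neural net from its output}, Rev. Mat. Iberoam. \textbf{10} (1994).

\bibitem{HLW06} E. Hairer, C. Lubich, and G. Wanner, \emph{Geometric Numerical Integration}, 2nd ed., Springer, 2006, Chapter III.

\bibitem{Kac66} M. Kac, \emph{Can one hear the shape of a drum?}, Amer. Math. Monthly \textbf{73} (1966).

\bibitem{MMM19} S. Mei, T. Misiakiewicz, and A. Montanari, \emph{Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit}, COLT, 2019.

\bibitem{MMN18} S. Mei, A. Montanari, and P.-M. Nguyen, \emph{A mean field view of the landscape of two-layer neural networks}, Proc. Natl. Acad. Sci. USA \textbf{115} (2018).

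\bibitem{RSS07} J.-P. Rolin, F. Sanz, and R. Sch\"afke, \emph{Quasi-analytic solutions of analytic ordinary differential equations and o-minimal structures}, Proc. Lond. Math. Soc. \textbf{95} (2007).

\bibitem{San18} A. Sannai, \emph{Reconstruction of training samples from loss functions}, arXiv:1805.07337.

\bibitem{Son02} E. D. Sontag, \emph{For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification}, J. Nonlinear Sci. \textbf{12} (2002); arXiv:math/0111135.

\bibitem{Sus79} H. J. Sussmann, \emph{Single-input observability of continuous-time systems}, Math. Systems Theory \textbf{12} (1979).

\bibitem{Yang26} D. Yang, \emph{Spectral indistinguishability and learning-curve identifiability in quadratic networks}, arXiv:2610.20678.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Proposition~\ref{prop:DF}]
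The map $(u,s)\mapsto\sigma_{u,s}\in L^2$ is bounded and has a bounded Lipschitz derivative. Hence \eqref{eq:DF} is a locally Lipschitz ODE in $C([-1,1];\bR^{p+2})$. The loss is non-increasing and $f_0=0$, so $|a|\leq1+\xi\|\sigma\|_\infty\|h\|t$ and all velocities are bounded on bounded time intervals. This gives global existence. The same bounds hold for \eqref{eq:MF}.

(i) We may assume $d\geq2p+2$. By uniqueness, \eqref{eq:MF} commutes with the orthogonal maps that fix $V$ pointwise. Therefore a particle starting at $(\alpha,u_0+s_0e)$, with $e$ a unit vector in $V^\perp$, keeps the form $(a,u+se)$, and $(a,u,s)$ does not depend on the uniformly distributed direction $e$. Its equations and the loss are those of \eqref{eq:DF}, except that the kernel $\langle\sigma_{u,s},\sigma_{\tilde u,\tilde s}\rangle$ is replaced by
\[
\bE\Big[\sigma(u^\top z+sZ)\,\sigma\big(\tilde u^\top z+\tilde s(\eta Z+\sqrt{1-\eta^2}\,\tilde Z)\big)\Big],\qquad\eta=e^\top\tilde e,
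\]
with $\tilde Z$ an independent standard normal variable. The two kernels, and their gradients in $(u,s)$, differ by at most $C|\tilde s|\,\bE|\eta|\leq C|\tilde s|(d-p)^{-1/2}$. Also $\bE[|u_0|+|s_0-1|]\leq Cd^{-1/2}$. Couple the two flows through $\alpha$. Gr\"onwall's inequality bounds the mean distance between them by $Cd^{-1/2}$, and (i) follows.

(ii) Since $\partial_s\sigma_{u,s}=s\,\bE_Z\sigma''(u^\top z+sZ)$, we have $|\dot s|\leq C|s|$ on bounded time intervals, so $s$ stays positive. Near a real point with $s>0$, the formula
\[
\sigma_{u,s}(z)=\frac1{\sqrt{2\pi}s}\int_\bR\sigma(\zeta)e^{-(\zeta-u^\top z)^2/2s^2}d\zeta
\]
is holomorphic in complex $(u,s)$ and bounded by $C\exp(C|\operatorname{Im}u|^2|z|^2)$. It is therefore holomorphic with values in $L^2$ on a small neighborhood. Thus \eqref{eq:DF} is an analytic ODE in a Banach space, depending analytically on $h$, and its solution is analytic in $(h,t)$.

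(iii) Let $\bar g_k(r)=\partial_y^k\,\bE\sigma(y+\sqrt{1+2r}Z)|_{y=0}$. Then $\bar g_k(0)=\gamma_k$, and $\bar g_k'=\bar g_{k+2}$ by the heat equation. So the Taylor series of $\bar g_k$ is $g_k$ with $\Gamma=\gamma$. The Hermite expansion of a feature is
\[
\sigma_{u,s}(z)=\sum_{k\geq0}\frac{\bar g_k(r)}{k!}|u|^k\He_k(u^\top z/|u|).
\]
Since $\sum_k\bar g_k(r)^2(1+2r)^k/k!\leq\|\sigma\|_\infty^2$, this is also the Taylor expansion in $u$ at fixed $r$. The inner product of $h-f_t$ with $|u|^k\He_k(u^\top z/|u|)/k!$ is $R_k(u)$. Hence $\langle h-f_t,\sigma_{u,s}\rangle=Q$, and its gradient in $(u,s)$ is $(W+Pu,Ps)$. This gives \eqref{eq:formal}, and the gradient flow identity $-\dot\calE_h=\bE_\alpha[\xi Q^2+|\dot u|^2+\dot s^2]$ gives \eqref{eq:diss}.
\end{proof}

\section{Proofs for Section~\ref{sec:ident}}\label{app:ident}

We record the first terms of the solution of \eqref{eq:formal}:
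\begin{equation}\label{eq:first}
u=\alpha\Gamma_1A_1t+O(t^2),\qquad r=\alpha\Gamma_2bt+O(t^2).
\end{equation}
If $b=0$, then $\dot a(0)=\dot r(0)=0$. So $R_0=O(t^2)$, $u^\top W=\alpha\Gamma_1^2\beta t+O(t^2)$ and $P=\alpha\Gamma_1\Gamma_3\beta t+O(t^2)$, which gives
\begin{equation}\label{eq:second}
r=\kappa\alpha^2t^2+O(t^3),\qquad\kappa=\tfrac12\beta\Gamma_1(\Gamma_1+\Gamma_3).
\end{equation}
By Assumption~\ref{asp:indep}, the numbers $\gamma_1$, $\gamma_2$ and $\gamma_1+\gamma_3$ are nonzero.

\subsection{Proof of Lemma~\ref{lem:trees}}

For rooted trees $T_1,T_2$, let $T_1\circ T_2$ be the unrooted tree obtained by joining their roots by an edge. A forest $F=\{T_1,\dots,T_k\}$ is a multiset of rooted trees. Let $F^+$ be the unrooted tree obtained by joining their roots to a new vertex. Then
\begin{equation}\label{eq:contract}
c_h(T_1\circ T_2)=v_{T_1}^\top v_{T_2},\qquad c_h(F^+)=A_k(v_{T_1},\dots,v_{T_k}).
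\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:trees}]
Let $V=L\oplus S$ be an orthogonal decomposition, and let $q(z_L)=\bE_{z_S}[h(z)z_S]$. For $v\in L$, the $S$-component of $\nabla H(v)$ is $\bE[h(z+v)z_S]=\bE q(z_L+v)$. Gaussian convolution is injective on polynomials, so $S$ is reflective if and only if $\nabla H(L)\subset L$. By homogeneity and polarization, this means that $A_k(L,\dots,L,\cdot)\subset L$ for all $k\geq1$. The smallest such $L$ is $\operatorname{span}\{v_T\}$.

If $c_h=c_{h'}$, the families $(v_T)$ and $(v'_T)$ have the same Gram matrix by \eqref{eq:contract}. So $Ov_T=v_T'$ defines an isometry from $U$ onto $U'$. The second identity in \eqref{eq:contract}, together with $b=b'$, gives $H'\circ O=H$ on $U$. Since $H|_U$ is the Gaussian convolution of $h_U$, we obtain $h'_{U'}\circ O=h_U$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:free}}

Write $\partial_N=\partial/\partial\Gamma_N$. At a fixed value of $r$, we have $\partial_Ng_k=r^j/j!$ if $N=k+2j$ with $j\geq0$, and $\partial_Ng_k=0$ otherwise.

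\begin{proof}[Proof of Proposition~\ref{prop:free}]
\emph{Step 1: the high coefficients are free.} Let $L$ be the field generated over $\bQ$ by $\xi$ and the coefficients of $h$ and $h'$. The transcendence degree of $L(\gamma_0,\dots,\gamma_{M-1})$ over $\bQ(\gamma_0,\dots,\gamma_{M-1})$ is finite and non-increasing in $M$. Choose $M\geq4$ from which it is constant. By additivity of transcendence degrees and Assumption~\ref{asp:indep}, the numbers $\gamma_M,\gamma_{M+1},\dots$ are algebraically independent over $L(\gamma_0,\dots,\gamma_{M-1})$. Each coefficient of $\calD^\Gamma_h-\calD^\Gamma_{h'}$ is a polynomial in $\Gamma$ over $L$, and it vanishes at $\gamma$ by Proposition~\ref{prop:DF}(iii). It therefore vanishes on $\calA_M$.

\emph{Step 2: $b^2$ and $\beta$.} Take $N=2m\geq M$ with $m$ odd. Recall that $r=O(t)$, $R_k(u)=O(t^k)$ and $\nabla R_k(u)=O(t^{k-1})$. With the state $(a,u,r)$ held fixed, it follows that
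\[
\partial_NQ=O(t^m),\qquad\partial_NW=O(t^m),\qquad\partial_NP=\frac{b\,r^{m-1}}{(m-1)!}+O(t^m).
\]
Hence the derivative of the state is $O(t^m)$. By \eqref{eq:first}, on $\calA_M$,
\[
\partial_N\calD^\Gamma_h=\bE_\alpha\Big[2a\dot r\,\frac{b\,r^{m-1}}{(m-1)!}\Big]+O(t^m)=\frac{2\gamma_2^mb^{m+1}}{(m+2)(m-1)!}\,t^{m-1}+O(t^m).
\]
So $b^2=b'^2$. Now $\calD_h^\gamma(0)=\xi\gamma_0^2b^2+\frac13(\gamma_1^2\beta+\gamma_2^2b^2)$ gives $\beta=\beta'$.

\emph{Step 3: the case $b=0$, $\beta>0$.} Keep $\Gamma_k=\gamma_k$ for $k\leq2$. Let $B=\bR[\Gamma_3,\Gamma_4,\dots]$, and let $\mathfrak m$ be the ideal generated by $\Gamma_k-\gamma_k$, $3\leq k<M$. By Step 1, the coefficients of $\Delta=\calD^\Gamma_h-\calD^\Gamma_{h'}\in B[[t]]$ lie in $\mathfrak m$. We show that if they lie in $\mathfrak m^i$, $i\geq1$, then they lie in $\mathfrak m^{i+1}$. This implies $\Delta=0$.

The element $\kappa$ in \eqref{eq:second} is the same for both targets, and it is a unit in $\bar B=B/\mathfrak m^i$. Fix $\iota\in\{0,1\}$, and call an integer $m$ admissible if $N=2m+\iota\geq3$. Let $\mathcal R$ be the ring of real rational functions of $m$ with no pole at an admissible integer. We claim that, in $\bar B[[t]]$,
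\begin{equation}\label{eq:rational}
\partial_N\calD^\Gamma_h=\frac{\kappa^m}{m!}\,t^{N-2}\sum_{l\geq0}e_l(m)t^l,\qquad e_l\in\mathcal R\otimes\bar B,
\end{equation}
with the same $e_l$ for all admissible $m$.

To prove this, write $r=\kappa\alpha^2t^2(1+\eta)$ with $\eta\in t\bar B[\alpha^{\pm1}][[t]]$. For $k=2j+\iota$,
\[
\partial_Ng_k=\frac{\kappa^m}{m!}\,\alpha^{2m}t^{N-k}\cdot m(m-1)\cdots(m-j+1)\,(\kappa\alpha^2)^{-j}(1+\eta)^{m-j}.
\]
This also holds for $j>m$, when both sides vanish, and the coefficients of $(1+\eta)^{m-j}$ are polynomial in $m$. In the derivatives of $Q,P,W$, each occurrence of $\partial_Ng_k$ is multiplied by a series that is $O(t^{k-2})$, and is $O(t^{2k-4})$ once $k>\deg h+2$. Thus only finitely many $k$ contribute to each order $t^{N-2+l}$, independently of $m$.

Now consider the class of series
\[
\frac{\kappa^m}{m!}\,t^{N-2}\sum_{l\geq0}(\alpha^{2m}p_l+q_l)t^l,\qquad p_l,q_l\in\mathcal R\otimes\bar B[\alpha^{\pm1}].
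\]
It is stable under multiplication by $\bar B[\alpha][[t]]$. It is stable under integration in $t$, which introduces the denominators $N-1+l\neq0$. It is also stable under $\bE_\alpha$, if we extend this functional to Laurent polynomials by $\alpha^j\mapsto1/(j+1)$ for even $j$ and $\alpha^j\mapsto0$ for odd $j$; the new denominators are odd integers. All three operations commute with evaluation at an admissible $m$. The source terms of the linearization of \eqref{eq:formal} lie in this class by the previous paragraph. Picard iteration uses only the three operations and raises the order in $t$ at each step, so the derivative of the state lies in the class too. Substitution in \eqref{eq:diss} proves \eqref{eq:rational}.

For $N\geq M$ we have $\partial_N\mathfrak m^i\subset\mathfrak m^i$, so $\partial_N\Delta=0$ in $\bar B[[t]]$. Hence the functions $e_l$ of the two targets agree at infinitely many $m$, and so at all admissible $m$. Thus $\partial_N\Delta$ has coefficients in $\mathfrak m^i$ for every $N\geq3$. Since $\Delta$ has coefficients in $\mathfrak m$, they lie in $\mathfrak m^{i+1}$.
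\end{proof}

\subsection{Proof of Proposition~\ref{prop:edge}}

\begin{proof}
Choose an odd $N>\max\{M,\deg h,\deg h'\}$ and $\Gamma\in\calA_M$ such that
\begin{equation}\label{eq:base}
\Gamma_N\neq0,\qquad\Gamma_k=0\ \text{ for }k>N,\qquad\Gamma_1+\Gamma_3\neq0.
\end{equation}
Then $g_k=0$ and $R_k=0$ for $k>N$, and \eqref{eq:formal} is a polynomial ODE in the Banach space of bounded holomorphic functions of $|\alpha|<2$. For small $t$, its solution exists and is analytic in $(\alpha,t)$.

Put $\varsigma=1$ if $b\neq0$, and $\varsigma=\operatorname{sign}\kappa$ if $b=0$. This sign is the same for both targets. Let $r_*(t)=\max_{|\alpha|\leq1}\varsigma r(\alpha,t)$. As $t\to0$, either $r/t\to\gamma_2b\alpha$ or $r/t^2\to\kappa\alpha^2$ in $C^1([-1,1])$, by \eqref{eq:first} and \eqref{eq:second}. So for small $t>0$, the function $r_*$ is positive and strictly increasing. The maximum is attained only at one or both of $\alpha=\pm1$, and at each maximizer $\partial_\alpha r\neq0$ and $\varsigma\dot r>0$.

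Fix such a $t$ and let $I_\mu(t)=\bE_\alpha e^{\mu\varsigma r(\alpha,t)}$. As $\mu\to+\infty$,
\begin{equation}\label{eq:laplace}
I_\mu(t)=O\big(\mu^{-1}e^{\mu r_*(t)}\big),\qquad\int_0^tI_\mu(t')dt'=o\big(\mu^{-1}e^{\mu r_*(t)}\big).
\end{equation}
Indeed, for $t'\in[t/2,t]$ we have $r_*(t')-\varsigma r(\alpha,t')\geq c(1-|\alpha|)$, so the first bound holds uniformly there and dominated convergence applies. On $[0,t/2]$ we have $I_\mu\leq e^{\mu r_*(t/2)}$.

We take the first variation $\delta$ in the direction with $\delta\Gamma_{2j+1}=(\varsigma\mu)^j$ for $j\geq M$ and all other entries zero. For fixed $j$ and bounded $r$,
\[
\delta g_{2j}=0,\qquad\delta g_{2j+1}(r)=(\varsigma\mu)^je^{\mu\varsigma r}+O(\mu^M).
\]
By \eqref{eq:base}, the linearized equations involve only the $\delta g_k$ with $k\leq N+2$, and they depend on these continuously in the uniform norm on a bounded interval. For finite truncations of $\delta\Gamma$, the functions $\delta\calD_h$ and $\delta\calD_{h'}$ are analytic on a fixed time interval and have the same Taylor series. Passing to the limit gives $\delta\calD_h(t)=\delta\calD_{h'}(t)$.

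Let $J=(N+1)/2$. The linearized equation for the state consists of a source term, pointwise multiplications by bounded functions, and averages against bounded kernels. Gr\"onwall's inequality in $L^1(d\alpha)$ and \eqref{eq:laplace} give
\[
\bE_\alpha|\delta(a,u,r)(t)|\leq C\mu^J\int_0^tI_\mu(t')dt'+O(\mu^M)=o\big(\mu^{J-1}e^{\mu r_*(t)}\big).
\]
The explicit occurrences of $\delta g_k$ with $k\leq N$ contribute $O(\mu^{J-1}I_\mu(t)+\mu^M)$ to the variation of \eqref{eq:diss}. The function $\delta g_{N+2}$ occurs only in the term $\delta g_{N+2}(r)R_N(u)$ of $\delta P$. Laplace's method at the endpoints now gives
\[
\delta\calD_h(t)=\varsigma^J\mu^{J-1}e^{\mu r_*(t)}\bigg(\sum_{\alpha\text{ maximizer}}\frac{a\,\dot r\,R_N(u)}{|\partial_\alpha r|}+o(1)\bigg).
\]
Since $H_N=0$ and $N$ is odd,
\[
aR_N(u)=-\frac{\Gamma_N\,\alpha^{N+1}(\gamma_1^2\beta t^2)^N}{N!\,(N+2)}+O(t^{2N+1}).
\]
For small $t$ this is nonzero and has the same sign at $\alpha=1$ and $\alpha=-1$. The terms of the sum therefore cannot cancel, and
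\[
r_*(t)=\lim_{\mu\to\infty}\mu^{-1}\log|\delta\calD_h(t)|.
\]
So the two targets have the same $r_*$ for small $t>0$. Consequently,
\[
\prod_{i,j\in\{\pm1\}}\big(r^\Gamma_h(i,t)-r^\Gamma_{h'}(j,t)\big)=0.
\]
A given Taylor coefficient of this product involves finitely many $\Gamma_k$. Taking $N$ larger than their indices, we see that it vanishes on $\calA_M$ whenever $\Gamma_1+\Gamma_3\neq0$, and hence on all of $\calA_M$. Since $\bR[\Gamma_M,\Gamma_{M+1},\dots][[t]]$ is a domain, one of the four factors vanishes identically. Finally, the symmetry $(h,\alpha,a)\mapsto(-h,-\alpha,-a)$ of \eqref{eq:formal} gives $r^\Gamma_{-h}(\alpha,t)=r^\Gamma_h(-\alpha,t)$, and the claim follows.
\end{proof}

\subsection{Algebraic Independence of the Tree Series}

Fix $b\in\bR$, $\beta>0$ and $M\geq3$, with $M=3$ if $b=0$. Let $G_k(X)$, $k\geq1$, be the power series determined by $G_k'=G_{k+2}$ and
\begin{equation}\label{eq:G0}
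G_1(0)=\gamma_1,\quad G_2(0)=\gamma_2,\quad G_k(0)=0\ \ (3\leq k<M),\quad G_k(0)=\Gamma_k\ \ (k\geq M).
\end{equation}
In the domain $\bR[\Gamma_M,\Gamma_{M+1},\dots][[\tau]]$, with $D=d/d\tau$, define series $X$ and $\phi_T$ vanishing at $\tau=0$ by
\begin{equation}\label{eq:limit}
DX=\ell:=by_2+\beta\psi y_3,\qquad D\phi_T=y_k\,\phi_{T_1}\cdots\phi_{T_{k-1}}\quad\text{for }T=[T_1,\dots,T_{k-1}],
\end{equation}
where $y_k=G_k(X)$ and $\psi=\phi_\bullet$. Thus $D\psi=y_1$ and $Dy_k=\ell y_{k+2}$. We have $\ell\neq0$: its leading term is $b\gamma_2$ if $b\neq0$, and $\beta\gamma_1\Gamma_3\tau$ if $b=0$. This is the reason for requiring $M=3$ in the centered case.

\begin{lemma}\label{lem:indep}
The series $y_k$ $(k\geq1)$ and $\phi_T$ $(T$ a rooted tree$)$ are jointly algebraically independent over $\bR$.
\end{lemma}

\begin{proof}
\emph{Step 1: $\psi,y_1,y_2,\dots$ are algebraically independent.} Let $K_k=\bR(\psi,y_1,\dots,y_k)$. Suppose that $y_k$ is algebraic over $K_{k-1}$ for some $k\geq2$. Since $DK_{k-1}\subset K_{k+1}$, differentiating the minimal polynomial gives $\ell y_{k+2}\in K_{k+1}$, and so $y_{k+2}\in K_{k+1}$. By induction, $y_{k+2j}\in K_{k+2j-1}$ for all $j\geq1$. The transcendence degree of $K_N$ is then at most $N/2+O(1)$. But $y_M,\dots,y_N$ are algebraically independent, since their values at $\tau=0$ are. This contradiction shows that $y_2,y_3,\dots$ are algebraically independent over $K_1$.

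If $y_1$ were algebraic over $\bR(\psi)$, then $Dy_1=by_2y_3+\beta\psi y_3^2$ would lie in $K_1$, which is now impossible. Finally, $\psi$ is not constant. Therefore $K=\bR(\psi,y_1,y_2,\dots)$ is a field of rational functions, on which
\[
D=y_1\partial_\psi+\ell\sum_{k\geq1}y_{k+2}\partial_{y_k}.
\]

\emph{Step 2: if $f\in K$ and $Df\in\operatorname{span}_\bR\{y_k\psi^i:k\geq2,\ i\geq0\}$, then $f\in\bR$.} Since $Df$ is a polynomial, each irreducible factor $q$ of the denominator of $f$ divides $Dq$.

If $q\in\bR[\psi,y_1]$, comparing coefficients in $y_2,y_3$ shows that $q$ divides both $y_1\partial_\psi q$ and $\psi\,\partial_{y_1}q$. The first condition forces $\partial_\psi q=0$, and the second then forces $\partial_{y_1}q=0$, a contradiction. So $q$ involves some $y_k$ with $k\geq2$, and we take $k$ maximal. The coefficient of $y_{k+2}$ in $Dq$ is $\ell\,\partial_{y_k}q$. It is divisible by $q$, and therefore $q$ divides $\ell$.

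If $b\neq0$, then $\ell$ is irreducible and $D\ell\equiv\beta y_1y_3\not\equiv0$ modulo $\ell$, so no such $q$ exists. If $b=0$, the only candidate is $q=y_3$. In that case write $f=\sum_{j\geq-j_0}y_3^jf_j$, with polynomials $f_j$ free of $y_3$ and $f_{-j_0}\neq0$. If $j_0\geq1$, the coefficient of $y_3^{-j_0}$ in $Df$ is
\[
y_1\partial_\psi f_{-j_0}-j_0\beta\psi y_5f_{-j_0}.
\]
It is nonzero, by its degree in $\psi$, which is a contradiction. Thus $f$ is a polynomial in all cases.

If $f$ involves some $y_k$ with $k\geq2$, and $k$ is maximal, then the coefficient of $y_{k+2}$ in $Df$ is $\ell\,\partial_{y_k}f\notin\bR[\psi]$, contrary to the hypothesis. So $f\in\bR[\psi,y_1]$. The coefficient of $y_3^2$ in $Df$ gives $\partial_{y_1}f=0$, and then $y_1\partial_\psi f=0$. Hence $f\in\bR$.

\emph{Step 3: iterated integrals.} This step is the argument of \cite[Theorem 1]{DDMS11}. A letter is a pair $e=(k,i)$ with $k\geq2$ and $0\leq i\leq k-1$, and we set $\omega_e=y_k\psi^i$. For words in these letters, define $J_\emptyset=1$ and $J_{ew}=\int_0^\tau\omega_eJ_w$. We claim that the $J_w$ are linearly independent over $K$.

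Otherwise, choose a nontrivial relation $\sum_wf_wJ_w=0$ whose longest words are as short as possible and, subject to that, as few as possible. Normalize it so that $f_{e_0w_0}=1$ for one longest word $e_0w_0$. Differentiation gives
\[
\sum_w\Big(Df_w+\sum_ef_{ew}\omega_e\Big)J_w=0.
\]
The word $e_0w_0$ no longer occurs, so this relation is trivial by minimality. The coefficients of all longest words then satisfy $Df_w=0$, and they are real by Step 2. It follows that $Df_{w_0}=-\sum_ef_{ew_0}\omega_e$ is a nonzero real combination of the $\omega_e$, contradicting Step 2.

\emph{Step 4: trees.} The real span $\mathcal J$ of the $J_w$ is an algebra, by integration by parts. For $f\in\mathcal J$ there is a unique expansion $Df=\sum_e\omega_e\,\partial_ef$ with $\partial_ef\in\mathcal J$, by Step 3. Uniqueness implies that each $\partial_e$ is a derivation of $\mathcal J$.

Say that $T=[T_1,\dots,T_{k-1}]\neq\bullet$ has type $(k,i)$ if exactly $i$ of the $T_j$ equal $\bullet$. By induction, $\phi_T\in\mathcal J$. Moreover, $\partial_e\phi_T=\prod_{T_j\neq\bullet}\phi_{T_j}$ if $T$ has type $e$, and $\partial_e\phi_T=0$ otherwise. So the ideal $\mathcal I\subset\bR[Y_T:T\neq\bullet]$ of relations among these $\phi_T$ is stable under the derivations
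\[
D_e=\sum_{T\text{ of type }e}\Big(\prod_{T_j\neq\bullet}Y_{T_j}\Big)\frac{\partial}{\partial Y_T}.
\]
The coefficients of $D_e$ are distinct monomials, all of degree $k-1-i$. Given $T$ of type $e$, take the iterated commutator of $D_e$ with the operators $\partial/\partial Y_{T_j}$, $T_j\neq\bullet$. The result is a nonzero multiple of $\partial/\partial Y_T$. By induction on the size of $T$, the proper ideal $\mathcal I$ is stable under every $\partial/\partial Y_T$, and so it is zero.

Finally, $\mathcal J$ and $K$ are linearly disjoint over $\bR$ by Step 3. Hence the $\phi_T$ with $T\neq\bullet$ are algebraically independent over $K$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:read}}

In a rooted tree, we take the degree of every vertex to be one plus its number of children. For a rooted or unrooted tree, define
\[
\wt=\#\{\text{vertices of even degree}\}+\tfrac12\#\{\text{vertices of odd degree}\}.
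\]
Unrooted trees have integer weight, and only finitely many have a given weight. Among those with at least one edge, the single edge is the only one of weight $1$, and its invariant is $\beta$. We write $\sym$ for the order of the automorphism group of a rooted tree or forest, and $\phi_F=\prod_{T\in F}\phi_T$.

\begin{proof}[Proof of Proposition~\ref{prop:read}]
\emph{Step 1: rescaling.} Let $\epsilon>0$. Replace $\Gamma_k$ by $\epsilon^{1-\lceil k/2\rceil}\Gamma_k$ for $k\geq M$, which preserves $\calA_M$, and put $t=\epsilon\tau$ and $r=\epsilon X$. Then
\[
g_k(r)=\epsilon^{1-\lceil k/2\rceil}G_k(X),\qquad k\geq1,
\]
where the $G_k$ have coefficients polynomial in $\epsilon$ and reduce at $\epsilon=0$ to the series defined by \eqref{eq:G0}. The series $g_0(\epsilon X)$ also has coefficients polynomial in $\epsilon$, and it reduces to $\gamma_0$. We seek $u$ in the form
\[
u=\sum_T\epsilon^{\wt T+1/2}\frac{\phi_T}{\sym T}\,v_T .
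\]
Put $C(\calT)=\epsilon^{\wt\calT-1}c_h(\calT)$. By \eqref{eq:contract}, $H_k(u)=\epsilon^{\lceil k/2\rceil}\mathsf H_k$ for $k\geq1$ and $\tilde u^\top u=\epsilon^2\mathsf q$, where
\[
\mathsf H_k=\sum_{F=\{T_1,\dots,T_k\}}C(F^+)\frac{\phi_F}{\sym F},\qquad
\mathsf q=\sum_{T_1,T_2}C(T_1\circ T_2)\frac{\phi_{T_1}\tilde\phi_{T_2}}{\sym T_1\sym T_2}.
\]
Hence $R_k(u)=\epsilon^{\lceil k/2\rceil}\mathsf R_k$ and $P=\sum_{k\geq0}G_{k+2}\mathsf R_k$, with
\[
\mathsf R_0=b-\bE_\alpha[a\,g_0(\epsilon X)],\qquad
\mathsf R_k=\mathsf H_k-\frac{\epsilon^{1+2\lfloor k/2\rfloor}}{k!}\bE_{\tilde\alpha}[\tilde a\,\tilde G_k\mathsf q^k]\quad(k\geq1).
\]
The system \eqref{eq:formal} is satisfied provided that, for all $T=[T_1,\dots,T_{k-1}]$,
\begin{align*}
Da&=\epsilon\xi\Big(g_0(\epsilon X)\mathsf R_0+\epsilon\sum_{l\geq1}G_l\mathsf R_l\Big),\\
DX&=a\Big((1+2\epsilon X)P+\epsilon\sum_{l\geq1}l\,G_l\mathsf R_l\Big),\\
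D\phi_T&=a\Big(G_k\,\phi_{T_1}\cdots\phi_{T_{k-1}}+\epsilon P\phi_T-\sum_{l\geq1}\frac{\epsilon^{1+2\lfloor l/2\rfloor}}{(l-1)!}\,G_l\,\bE_{\tilde\alpha}\big[\tilde a\,\tilde G_l\mathsf q^{l-1}\tilde\phi_T\big]\Big),
\end{align*}
with initial values $a=\alpha$, $X=0$ and $\phi_T=0$.

Now regard the $C(\calT)$ as indeterminates. Picard iteration gives a formal solution of this scalar system with $\phi_T=O(\tau^{|T|})$, where $|T|$ is the number of vertices. All sums are then finite at each order in $\tau$, and the coefficients are polynomials in $\alpha,\epsilon,\Gamma$ and $C$. Apart from $b$, the target enters only through $C$. By uniqueness for \eqref{eq:formal}, the hypothesis says that
\begin{equation}\label{eq:sameX}
X(1,\tau;\epsilon,C_h)=X(1,\tau;\epsilon,C_{h'}),\qquad C_h(\calT)=\epsilon^{\wt\calT-1}c_h(\calT).
\end{equation}

\emph{Step 2: the first difference.} Suppose that $c_h\neq c_{h'}$, and let $w_*$ be the least weight at which they differ. Since $\beta=\beta'$, we have $w_*\geq2$. Let $\delta C$ equal $c_h-c_{h'}$ on trees of weight $w_*$ and zero elsewhere. Then
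\[
C_h-C_{h'}=\epsilon^{w_*-1}\delta C+O(\epsilon^{w_*}),\qquad C_h=C^0+O(\epsilon),
\]
where $C^0$ equals $\beta$ on the single edge and zero elsewhere. The coefficient of $\epsilon^{w_*-1}$ in \eqref{eq:sameX} shows that $\delta X=0$ at $\alpha=1$. Here $\delta$ denotes the derivative in the direction $\delta C$ at $(\epsilon,C)=(0,C^0)$.

At $\epsilon=0$ we have $a=\alpha$ and $\mathsf R_0=b$, and the equations for $\alpha=1$ become
\[
DX=bG_2(X)+\sum_{k\geq1}G_{k+2}(X)\mathsf H_k,\qquad D\phi_T=G_k(X)\phi_{T_1}\cdots\phi_{T_{k-1}}.
\]
At $C=C^0$ this is \eqref{eq:limit}. Since $\delta X=0$, the second equation gives $\delta\phi_T=0$ for all $T$, by induction. The first then gives
\[
\sum_{k\geq1}y_{k+2}\sum_{F=\{T_1,\dots,T_k\}}\delta C(F^+)\frac{\phi_F}{\sym F}=0.
\]
This is a finite sum, and distinct forests give distinct monomials. By Lemma~\ref{lem:indep}, $\delta C(F^+)=0$ for every $F$. Every tree with an edge has the form $F^+$, so $\delta C=0$, a contradiction.
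\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Its Corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Statements (i) and (ii) are equivalent by Proposition~\ref{prop:DF}(ii).

Assume (iii), and let $S$ be the orthogonal complement of $U$ in $V$. If $u\in U$ and $f_t$ depends only on $z_U$, the $S$-component of $\langle h-f_t,\nabla_u\sigma_{u,s}\rangle$ vanishes, because $S$ is reflective. In all other components of \eqref{eq:DF}, one can replace $h$ by $h_U$. So the flow of $h_U$ on $U$ is also the flow of $h$, and
\[
\calE_h=\calE_{h_U}+\tfrac12\big(\|h\|^2-\|h_U\|^2\big).
\]
The curve $\calE_{h_U}$ is invariant under isometries and under a change of sign. This proves (ii).

Assume (ii). At $t=0$ we get $\|h\|=\|h'\|$. By Proposition~\ref{prop:free}, $b^2=b'^2$ and $\beta=\beta'$. If $\beta=0$, then all $v_T$ and $v'_T$ vanish, the staircase parts are the constants $b$ and $b'$, and (iii) holds. If $\beta>0$, apply Proposition~\ref{prop:edge} with $M$ from Proposition~\ref{prop:free}, taking $M=3$ when $b=0$. After the sign changes, \eqref{eq:first} gives $b=b'$. Proposition~\ref{prop:read} and Lemma~\ref{lem:trees} now give (iii).
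\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
We use Sontag's theorem \cite[Theorem 2]{Son02}. Let $\Psi(x,t)$ be real analytic on a product of connected analytic manifolds, the first of dimension $k$. Then for almost every $(t_1,\dots,t_{2k+1})$, any $x,x'$ with $\Psi(x,t_i)=\Psi(x',t_i)$ for all $i$ satisfy $\Psi(x,\cdot)=\Psi(x',\cdot)$. By Proposition~\ref{prop:DF}(ii), this applies to $\calE_h(t)$ on $\bP_{V,n}\times(0,t_0)$. Theorem~\ref{thm:main} finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
The condition $U(h)=V$ is open, because each $v_T$ is polynomial in $h$. We may therefore enlarge $\mathcal K$ to a finite union of closed balls on which it still holds. The Taylor coefficients $E_j(h)$ of $\calE_h$ at $0$ are polynomials in $h$. By Hilbert's basis theorem, there is $J$ such that
\[
\Delta(h,h'):=\sum_{j\leq J}|E_j(h)-E_j(h')|
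\]
vanishes only if all Taylor coefficients agree. Let $\operatorname{dist}(h,h')$ be the minimum in the statement. Both $\Delta$ and $\operatorname{dist}$ are continuous semialgebraic functions on the compact semialgebraic set $\mathcal K^2$. By Theorem~\ref{thm:main}, $\operatorname{dist}$ vanishes wherever $\Delta$ does. Under these conditions the \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR98} gives $\operatorname{dist}\leq C\Delta^{c}$ for some $C,c>0$.

Let $\delta=\sup_{t\leq t_0}|\calE_h-\calE_{h'}|$. By Proposition~\ref{prop:DF}(ii), the derivatives of order $J+1$ are bounded on $\mathcal K\times[0,t_0]$. For $\eta\leq\min\{1,t_0\}$, the Taylor polynomial of degree $J$ of $\calE_h-\calE_{h'}$ is thus bounded by $\delta+C\eta^{J+1}$ on $[0,\eta]$. Equivalence of norms on polynomials gives $\Delta\leq C\eta^{-J}(\delta+\eta^{J+1})$. For small $\delta$, take $\eta=\delta^{1/(J+1)}$; for other $\delta$, enlarge $C$. Finally, Proposition~\ref{prop:DF}(i) gives $\delta\leq\sup_{t\leq t_0}|\calE^d_h-\calE^d_{h'}|+Cd^{-1/2}$.
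\end{proof}

\section{Proofs for Section~\ref{sec:activation}}\label{app:activation}

A holomorphic function $f$ on a sector at $0$ has the \emph{Gevrey expansion} $\sum_jf_j\nu^j$ if, on each closed subsector near $0$, there is $C$ such that
\[
\Big|f(\nu)-\sum_{j<N}f_j\nu^j\Big|\leq C^{N+1}N!\,|\nu|^N\qquad\text{for all }N.
\]
Such expansions can be added and multiplied. Watson's theorem states that a function with Gevrey expansion $0$ on a sector of opening greater than $\pi$ vanishes identically. Both facts can be found in \cite{Bal00}.

\begin{proof}[Proof of Theorem~\ref{thm:sigmoid}]
The poles of $\sigma_0$ are $-\theta+(2j+1)\pi i$, $j\in\mathbb Z$. They are simple, with residue $1$. Since $\theta\neq0$, they lie on distinct lines $e^{i\vartheta}\bR$ with $|\vartheta|<\pi/2$, and these directions accumulate only at $\pm\pi/2$. For any other $\vartheta\in(-\pi/2,\pi/2)$, define
\[
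m_k^\vartheta(\nu)=\frac1{\sqrt{2\pi\nu}}\int_{e^{i\vartheta}\bR}\sigma_0^{(k)}(\zeta)e^{-\zeta^2/2\nu}d\zeta,\qquad|\arg\nu-2\vartheta|<\frac\pi2 .
\]
In particular, $m_k^0=m_k$. The function $\sigma_0$ is holomorphic and bounded on a strip around the line of integration. By Cauchy's estimates, the Taylor remainder of order $2N$ of $\sigma_0^{(k)}$ at $0$ is at most $C^{N+1}|\zeta|^{2N}$ on that line. Integration shows that $m_k^\vartheta$ has the Gevrey expansion
\[
\hat m_k=\sum_{j\geq0}\sigma_0^{(k+2j)}(0)\frac{\nu^j}{2^jj!},
\]
which does not depend on $\vartheta$. Varying $\vartheta$ slightly, without crossing a pole, continues $m_k^\vartheta$ to a sector of opening greater than $\pi$.

A polynomial relation among $\nu$ and the $m_k$ implies the same relation among $\nu$ and the $\hat m_k$. So suppose that $\Pi(\nu,\hat m_0,\dots,\hat m_n)=0$ for a nonzero $\Pi\in\bC[\nu,Y_0,\dots,Y_n]$, chosen of least degree in $Y$. This degree is positive. By Watson's theorem, $\Pi(\nu,m^\vartheta)=0$ for every allowed $\vartheta$.

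Fix a pole $\omega$ on the line $e^{i\vartheta_0}\bR$, and take $\vartheta_-<\vartheta_0<\vartheta_+$ close to $\vartheta_0$. On the ray $\arg\nu=2\vartheta_0$, the residue theorem gives
\[
m_k^{\vartheta_+}-m_k^{\vartheta_-}=E_\omega(\nu)\,p_k(\omega),\qquad E_\omega(\nu)=\pm\frac{2\pi i}{\sqrt{2\pi\nu}}e^{-\omega^2/2\nu},
\]
where the sign does not depend on $k$ and
\[
p_k(\zeta)=e^{\zeta^2/2\nu}(-\partial_\zeta)^ke^{-\zeta^2/2\nu}\in\bC[\nu^{-1}][\zeta]
\]
has degree exactly $k$ in $\zeta$. On this ray, $E_\omega$ is exponentially small as $\nu\to0$. Expand $\Pi(\nu,m^{\vartheta_+})-\Pi(\nu,m^{\vartheta_-})=0$ to first order and divide by $E_\omega$. We find that $\sum_k\partial_{Y_k}\Pi(\nu,m^{\vartheta_-})p_k(\omega)$ is exponentially small. Its asymptotic series therefore vanishes:
\[
\sum_{k=0}^n\partial_{Y_k}\Pi(\nu,\hat m)\,p_k(\omega)=0\qquad\text{in }\bC((\nu)).
\]
The left side is a polynomial in $\omega$ over the field $\bC((\nu))$, and it vanishes at infinitely many poles. The $p_k$ have distinct degrees, so $\partial_{Y_k}\Pi(\nu,\hat m)=0$ for every $k$. At least one $\partial_{Y_k}\Pi$ is a nonzero polynomial, contradicting minimality. This proves the first claim.

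For $\sigma(\zeta)=\sigma_0(\lambda\zeta)$, Gaussian integration by parts gives $\gamma_k=\lambda^km_k(\lambda^2)$. The $m_k$ remain algebraically independent over the algebraic extension $\bC(\sqrt\nu)$. Hence any nonzero polynomial in the $\gamma_k$ with rational coefficients is a real analytic function of $\lambda>0$ that is not identically zero. Each such function has at most countably many zeros, and there are countably many such polynomials.
\end{proof}

\end{document}
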